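\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[ruled,vlined,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}
\SetAlgorithmName{Listing}{Listing}{List of Listings}
\SetKwInput{KwData}{In}
\SetKwInput{KwResult}{Out}
\SetKwProg{Proc}{Procedure}{}{}
\DontPrintSemicolon
\DeclareMathOperator{\csmt}{csmt}
\newcommand{\astar}{\ensuremath{\mathrm{A}^*}\xspace}
\newcommand{\dsstar}{\ensuremath{\mathrm{DS}^*}\xspace}
\newcommand{\update}{\mathit{update}}
\newcommand{\prune}{\mathit{prune}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Correctness Proof for Dijkstra-Steiner\\ with Admissible Heuristics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

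\begin{abstract}
In the Steiner tree problem, we are given a graph with positive integer edge costs and look for a cheapest tree through a prescribed set of terminals. The Dijkstra-Steiner algorithm finds such a tree by a best-first search over partial solutions. Fichte, Hecher, and Schidler introduced a variant, \dsstar, and showed that it is correct for every non-negative heuristic function that is admissible, i.e., never overestimates. Their proof maintains a partition of the terminals throughout the run, and it is carried out with pruning switched off.

In this paper, we give a short and self-contained proof of their theorem. We single out the relevant partial solutions by one inequality and observe that a smallest unfinished one must be in the queue. The proof also covers the pruning used by \dsstar.
\end{abstract}

\section{Introduction}

The \emph{minimum Steiner tree problem (STP)} takes a connected graph with positive integer edge costs and a set of vertices, the \emph{terminals}. The task is to find a tree of least cost that contains every terminal. The problem is NP-hard~\cite{Karp}, but dynamic programming confines the exponential part of the runtime to the number of terminals~\cite{DW,EMV}.

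The Dijkstra-Steiner (DS) algorithm of Hougardy, Silvanus, and Vygen~\cite{HSV} evaluates the dynamic program in the manner of \astar~\cite{HNR}. A heuristic function estimates the cost of completing a partial solution, and the most promising partial solution is expanded first. DS needs a \emph{consistent} heuristic, that is, one that obeys a triangle inequality. The \dsstar algorithm of Fichte, Hecher, and Schidler~\cite{FHS} may expand a partial solution again after its cost has improved. Their main result~\cite[Theorem~9]{FHS} is that any \emph{admissible} heuristic, that is, any non-negative lower bound, then suffices.

\medskip\noindent\textbf{Contributions.}
We give a simpler proof that \dsstar terminates with the optimal cost for every admissible heuristic and every instance with at least two terminals. (For one terminal there is nothing to compute.) Call a subproblem \emph{tight} if its optimal cost and the optimal cost of its complement add up to no more than the overall optimum. Tight subproblems decompose into smaller tight subproblems. Hence, among those not yet expanded at their optimal cost, a smallest one is waiting in the queue. The theorem follows at once.

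The argument needs no loop invariant for the queue, and it never relates the state of the algorithm to a particular optimal tree. It takes a tree apart only once, by deleting a single edge. Pruning enters through one further inequality, so we can treat the algorithm with its pruning test in place. Everything we use is proved below.

\medskip\noindent\textbf{Earlier proofs.}
The proof in~\cite[Appendix~C]{FHS} starts from four invariants taken from~\cite{HSV} and defines two transformations on trees. It then verifies, by a case analysis of the main loop, an invariant with four clauses about a partition of the terminals. An induction along tree paths and a count of join vertices complete the argument. Pruning is disabled there, with a remark that the proof can be extended. We are not aware of a previous simplification. The proof for DS~\cite[Theorem~2]{HSV} locates a queued subtree inside an optimal tree by choosing a vertex and a minimal family of branches at it. It relies on consistency, which makes the cost of every expanded partial solution final.

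\medskip\noindent\textbf{Related techniques.}
Our ingredients are classical, and the contribution lies in their arrangement. Showing that the queue always holds a state of an optimal solution at its optimal cost is the plan of Hart, Nilsson, and Raphael~\cite{HNR}, and also that of~\cite{FHS}. Knuth~\cite{Knuth} extended Dijkstra's algorithm to rules with several premises, and Kumar~\cite{Kumar} gave a general heuristic bottom-up search for AND/OR graphs. Closest to our minimal choice, besides~\cite{HSV}, is the analysis of Felzenszwalb and McAllester~\cite[Theorem~2]{FM}. For consistent heuristics, they pick a rule in a derivation whose premises are finished while its conclusion is not. The cost of the complement plays the role of their context weights. The recurrence in Lemma~\ref{lem:dw} goes back to~\cite{DW,EMV}. The pruning test, and the exchange idea behind Lemma~\ref{lem:bounds}(ii), come from~\cite[Section~4]{HSV}.

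\section{Preliminaries}

We largely keep the notation of~\cite{FHS}.

\medskip\noindent\textbf{Networks and Steiner Trees.}
A \emph{network} $N=(V,E,\sigma)$ is a finite, connected, undirected graph with positive integer edge costs~$\sigma$. We write $\sigma(T)$ for the total cost of a sub-graph~$T$ and $d(u,v)$ for the distance between two vertices. For $\emptyset\neq X\subseteq V$, a \emph{Steiner minimal tree (SMT)} for~$X$ is a cheapest connected sub-graph containing~$X$. It is a tree because costs are positive. We denote its cost by $\csmt(X)$ and put
\[
l^*(u,I):=\csmt(I\cup\{u\})\qquad\text{for $u\in V$ and $I\subseteq V$.}
\]
Two connected sub-graphs with a common vertex have a connected union. Therefore
\begin{equation}\label{eq:glue}
\csmt(Z)\le\csmt(X)+\csmt(Y)\quad\text{if $X\cap Y\neq\emptyset$ and $\emptyset\neq Z\subseteq X\cup Y$.}
\end{equation}
In particular, for all $I,J\subseteq V$, $v\in V$, and $\{u,v\}\in E$,
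\begin{equation}\label{eq:tri}
\begin{split}
l^*(v,I)&\le l^*(u,I)+\sigma(\{u,v\}),\\
l^*(v,I\cup J)&\le l^*(v,I)+l^*(v,J).
\end{split}
\end{equation}

\medskip\noindent\textbf{Instances, Tuples, and Heuristics.}
Throughout, we fix an instance $(N,R)$ of STP with terminals $R\subseteq V$, $|R|\ge2$, and a root $r\in R$. Let $R':=R\setminus\{r\}$, and let
\[
w:=\csmt(R)=l^*(r,R')
\]
be the optimum. A \emph{tuple} is a pair $(v,I)$ with $v\in V$ and $\emptyset\neq I\subseteq R'$. It is \emph{initial} if $I=\{v\}$. The tuple $(r,R')$ is the \emph{goal}. A heuristic function $h^*\colon V\times2^R\to\mathbb{R}_{\ge0}$ is \emph{admissible} if $h^*(v,J)\le l^*(v,J)$ whenever $v\in V$ and $r\in J\subseteq R$.

\begin{example}\label{ex:run}
Let $N$ have edges $\{a,s\}$, $\{c,s\}$, $\{s,t\}$ of cost~$1$ and an edge $\{t,r\}$ of cost~$3$. For $R=\{a,c,r\}$, the SMT is all of~$N$, and $w=6$.
\end{example}

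\section{Proving the Algorithm Correct}

We begin with the decomposition of tight tuples, which does not involve the algorithm. Next, we recall \dsstar and bound the numbers that it stores from below. The theorem then follows by a minimal choice.

\subsection{The Dreyfus-Wagner recurrence and tight tuples}

\begin{definition}
The \emph{size} of a tuple $(v,I)$ is $l^*(v,I)+|I|$. The tuple is \emph{tight} if
\[
l^*(v,I)+l^*(v,R\setminus I)\le w.
\]
\end{definition}

\noindent The goal is tight, since $l^*(r,\{r\})=0$.

\begin{lemma}\label{lem:dw}
Let $(v,I)$ be a tight tuple that is not initial. Then
\begin{itemize}
\item[(a)] $l^*(v,I)=l^*(u,I)+\sigma(\{u,v\})$ for some edge $\{u,v\}$, or
\item[(b)] $l^*(v,I)=l^*(v,J)+l^*(v,I\setminus J)$ for some $\emptyset\neq J\subsetneq I$.
\end{itemize}
The one or two tuples on the right-hand side are tight and have smaller size than $(v,I)$.
\end{lemma}

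\begin{proof}
By~\eqref{eq:tri}, it suffices to obtain (a) or (b) with ``$\ge$''. If $v\in I$, then $J=\{v\}$ gives~(b). Otherwise, take an SMT for $I\cup\{v\}$ and delete one of its edges $\{u,v\}$ at~$v$. This leaves trees $T_u\ni u$ and $T_v\ni v$. Let $J$ be the part of~$I$ in~$T_u$. It is non-empty, as otherwise $T_v$ would be a cheaper tree for $I\cup\{v\}$. If $J=I$, then $T_u$ gives~(a). If not, then the two trees $T_u+\{u,v\}$ and $T_v$ give~(b).

The size drops because $l^*$ decreases in~(a), while in~(b) the set shrinks and $l^*$ does not grow. For tightness, apply~\eqref{eq:tri} to the complements. In the two cases we get, respectively,
\begin{align*}
l^*(u,I)+l^*(u,R\setminus I)&\le l^*(u,I)+\sigma(\{u,v\})+l^*(v,R\setminus I),\\
l^*(v,J)+l^*(v,R\setminus J)&\le l^*(v,J)+l^*(v,I\setminus J)+l^*(v,R\setminus I).
\end{align*}
In either case the right-hand side is $l^*(v,I)+l^*(v,R\setminus I)\le w$. The tuple $(v,I\setminus J)$ is tight by symmetry.
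\end{proof}

\noindent For each such $(v,I)$ we fix one equation (a) or (b), and we call the tuples on its right-hand side the \emph{predecessors} of $(v,I)$.

\begin{example}
In Example~\ref{ex:run}, the goal has the predecessor $(t,\{a,c\})$, which has the predecessor $(s,\{a,c\})$. The latter splits into $(s,\{a\})$ and $(s,\{c\})$, whose predecessors are initial. The tuple $(t,\{a\})$ is not tight, since $2+5>6$.
\end{example}

\subsection{The \texorpdfstring{\dsstar}{DS*} algorithm}

Listing~\ref{alg:ds} restates \dsstar from~\cite[Listing~2]{FHS}; Appendix~\ref{app:conv} records the conventions under which we read the original. The algorithm stores a \emph{tentative cost} $l(x)$ for each tuple~$x$, a queue~$Q$, and the set~$P$ of tuples expanded so far. Tentative costs never increase, $P$ never shrinks, and a tuple may lie in both $P$ and~$Q$. The sets $b(x)$ serve only to output a tree.

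\begin{algorithm}[t]
\small
\KwData{An instance $(N,R)$, a root $r\in R$, and a heuristic function $h^*$}
\KwResult{The cost of an SMT for $R$, and such a tree}
$l(x)\gets\infty$ and $b(x)\gets\emptyset$ for every tuple $x$\;
$P\gets\emptyset$;\quad $Q\gets\{(z,\{z\})\mid z\in R'\}$;\quad $l(x)\gets0$ for every $x\in Q$\label{ln:init}\;
\While{$(r,R')\notin P$}{
  choose $(u,I)\in Q$ of least \emph{key} $l(u,I)+h^*(u,R\setminus I)$\label{ln:choose}\;
  $Q\gets Q\setminus\{(u,I)\}$;\quad $P\gets P\cup\{(u,I)\}$\;
  \ForEach{$\emptyset\neq J\subseteq R'\setminus I$ with $(u,J)\in P$}{
    $\update\bigl((u,I\cup J),\ l(u,I)+l(u,J),\ \{(u,I),(u,J)\}\bigr)$\label{ln:comb}\;
  }
  \ForEach{edge $\{u,v\}$ at $u$}{
    $\update\bigl((v,I),\ l(u,I)+\sigma(\{u,v\}),\ \{(u,I)\}\bigr)$\label{ln:prop}\;
  }
}
\Return{$l(r,R')$ and the sub-graph retraced from $(r,R')$ along $b$}\;
\BlankLine
\Proc{$\update(x,k,B)$}{
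  \If{$k<l(x)$}{
    $l(x)\gets k$;\quad $b(x)\gets B$\;
    \lIf{the pruning test does not fire}{$Q\gets Q\cup\{x\}$}
  }
}
\caption{The \dsstar algorithm of Fichte, Hecher, and Schidler~\cite{FHS}}\label{alg:ds}
\end{algorithm}

\medskip\noindent\textbf{Pruning.}
The test~\cite[Appendix~B.2]{FHS} keeps a bound $U(I)$, initially~$\infty$, for each non-empty $I\subseteq R'$. Every finite bound comes with a set~$S(I)$. Two operations change these data.
\begin{itemize}
\item $\prune(v,I)$ picks $y\in I\cup\{v\}$ and $z\in R\setminus I$ with $d(y,z)$ least. If $l(v,I)+d(y,z)<U(I)$, it sets $U(I)\gets l(v,I)+d(y,z)$ and $S(I)\gets\{z\}$. It \emph{fires} if $l(v,I)>U(I)$.
\item \emph{Combining} disjoint sets $I_1,I_2$ with union~$I$ has an effect only if $U(I_1)$ and $U(I_2)$ are finite and at least one of $S(I_1)\cap I_2$ and $S(I_2)\cap I_1$ is empty. It then sets $U(I)\gets U(I_1)+U(I_2)$ and $S(I)\gets(S(I_1)\cup S(I_2))\setminus I$.
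\end{itemize}
For an update from Line~\ref{ln:comb}, the test combines $I$ and $J$ and then calls $\prune(u,I\cup J)$. For an update from Line~\ref{ln:prop}, it calls $\prune(u,I)$, as printed in~\cite{FHS}, or $\prune(v,I)$. We allow either call. Since $l(u,I)\le l(v,I)$ at that point, in all cases \emph{the test fires only if the new tentative cost of the updated tuple exceeds the bound $U$ of its set}. A reader interested only in the algorithm without pruning can skip part~(ii) of the next lemma.

\begin{lemma}\label{lem:bounds}
At every moment of the run,
\begin{itemize}
\item[(i)] $l(v,I)\ge l^*(v,I)$ for every tuple $(v,I)$, and
\item[(ii)] $U(I)\ge l^*(v,I)$ for every tight tuple $(v,I)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This holds at the start, and every update preserves it by~\eqref{eq:tri}.

(ii) We show by induction over the assignments to~$U$ that, whenever $U(I)$ is finite, we have $\emptyset\neq S(I)\subseteq R\setminus I$ and
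\begin{equation}\label{eq:U}
\csmt(X\cup I)\le\csmt(X)+U(I)\qquad\text{for all $X$ with $S(I)\subseteq X\subseteq V$.}
\end{equation}
After an assignment by $\prune(v,I)$, we have $\csmt(I\cup\{z\})\le l^*(v,I)+d(y,z)\le U(I)$ by~\eqref{eq:glue} and~(i). As $z\in X$, another use of~\eqref{eq:glue} gives~\eqref{eq:U}. When combining, assume by symmetry that $S(I_1)\cap I_2=\emptyset$. Then $\emptyset\neq S(I_1)\subseteq S(I)\subseteq X$ and $S(I_2)\subseteq X\cup I_1$, so
\[
\csmt(X\cup I)\le\csmt(X\cup I_1)+U(I_2)\le\csmt(X)+U(I_1)+U(I_2).
\]
This completes the induction. If $(v,I)$ is tight and $U(I)$ is finite, then~\eqref{eq:U} with $X=(R\setminus I)\cup\{v\}$ yields
\[
l^*(v,I)+l^*(v,R\setminus I)\le w\le\csmt(R\cup\{v\})\le l^*(v,R\setminus I)+U(I).\qedhere
\]
\end{proof}

\subsection{Correctness of \texorpdfstring{\dsstar}{DS*} for admissibility}

\begin{lemma}\label{lem:queue}
If $h^*$ is admissible, then $Q$ contains a tuple of key at most~$w$ whenever Line~\ref{ln:choose} is reached.
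\end{lemma}

\begin{proof}
Call a tuple~$x$ \emph{settled} if an earlier iteration chose it while $l(x)=l^*(x)$. By Lemma~\ref{lem:bounds}(i), a tentative cost that has reached $l^*$ never changes again. The goal is tight, and it is not settled because it is not in~$P$. Let $x=(v,I)$ be a tight unsettled tuple of least size.

We claim that at some moment so far, $x$ was in~$Q$ with $l(x)=l^*(x)$. If $x$ is initial, this was the case after Line~\ref{ln:init}. Otherwise, its predecessors are settled, by Lemma~\ref{lem:dw} and the choice of~$x$. The iteration in which the last of them became settled called $\update$ on~$x$ with $k=l^*(x)$. In case~(a) it did so in Line~\ref{ln:prop}. In case~(b) it did so in Line~\ref{ln:comb}, since the other predecessor was already in~$P$ at its optimal cost. Hence this update or an earlier one lowered $l(x)$ to $l^*(x)$. By Lemma~\ref{lem:bounds}(ii), the pruning test did not fire on that occasion, which proves the claim.

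The tuple~$x$ has not left~$Q$ since that moment, for it would then be settled. By admissibility and tightness, its key is
\[
l^*(v,I)+h^*(v,R\setminus I)\le l^*(v,I)+l^*(v,R\setminus I)\le w.\qedhere
\]
\end{proof}

\begin{theorem}[{main result, cf.~\cite[Theorem~9]{FHS}}]\label{thm:main}
Let $(N,R)$ be an instance of STP with $|R|\ge2$, let $r\in R$, and let $h^*$ be admissible. Then \dsstar, with or without pruning and with any tie-breaking, terminates with
\[
l(r,R\setminus\{r\})=l^*(r,R\setminus\{r\})=\csmt(R).
\]
It performs at most $(\csmt(R)+1)\cdot|V|\cdot2^{|R|-1}$ iterations.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:queue} and $h^*\ge0$, Line~\ref{ln:choose} always finds a tuple, and the tentative cost of the chosen tuple lies in $\{0,\dots,w\}$. A tuple returns to~$Q$ only when its tentative cost drops, so it is chosen at most $w+1$ times. There are fewer than $|V|\cdot2^{|R|-1}$ tuples, so the loop ends within the stated bound. At that point the goal has been chosen, whence $l(r,R')\le w$. Lemma~\ref{lem:bounds}(i) gives $l(r,R')\ge l^*(r,R')=w$.
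\end{proof}

\noindent The theorem, like the original, concerns the computed cost. In Appendix~\ref{app:tree}, we check that the retraced sub-graph is an SMT as well.

\begin{example}
In Example~\ref{ex:run}, let $h^*(s,\{r\})=4$ and let $h^*$ be zero elsewhere. This function is admissible. The algorithm joins $(t,\{a\})$ and $(t,\{c\})$ and expands $(t,\{a,c\})$ at cost~$4$, although its optimal cost is~$3$. The goal thereby receives tentative cost~$7$. However, the smallest tight unsettled tuple, $(s,\{a,c\})$, is in~$Q$ with key~$6$. Its expansion puts $(t,\{a,c\})$ back into~$Q$ at cost~$3$, and the goal is finally chosen at cost~$6$.
\end{example}

\section{Conclusion and Future Work}

We derived the correctness of \dsstar for admissible heuristics from one observation: a smallest tight tuple that is not yet settled lies in the queue. The proof also shows which assumptions matter. The non-negative heuristic has to be a lower bound only in the keys of tight tuples. Likewise, any other pruning test may be used, provided that it never fires when a tight tuple reaches its optimal cost.

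Our bound on the number of iterations depends on the edge costs. It would be interesting to know how often a tuple can be expanded under the dual ascent heuristic used in~\cite{FHS}.

\appendix
\section{Further Details on the Algorithm}

\subsection{Conventions for the listing}\label{app:conv}

Listing~\ref{alg:ds} collects the two update blocks of~\cite[Listing~2]{FHS} in one procedure. It omits the pairs $(u,\emptyset)$, which the loop never uses when $|R|\ge2$. Beyond that, we read the original as follows.
\begin{enumerate}
\item We correct two misprints in its combination step. The term $l(v,J)$ stands for $l(u,J)$, and the object inserted into~$Q$ is the tuple $(u,I\cup J)$, not its cost.
\item We take $\infty$ to exceed every number. A footnote in~\cite{FHS} lets it abbreviate the sum of all edge costs. Taken literally, this would block the update of the goal in a network with two terminals and one edge.
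\item Heuristic values may be zero, as admissibility forces $h^*(r,\{r\})=0$.
\item If $R=\{r\}$, the original initialization $l(r,\emptyset)=0$ is already the answer. The queue is empty and the loop has to be skipped, as it is in~\cite{HSV}.
\end{enumerate}

\subsection{Retracing the tree}\label{app:tree}

Let $x=(v,I)$ have finite tentative cost at termination. The \emph{retraced sub-graph} $T(x)$ is the union of the vertex~$v$, the sub-graphs $T(y)$ for $y\in b(x)$, and, if $b(x)=\{(u,I)\}$, the edge $\{u,v\}$.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main}, the sub-graph $T(r,R')$ is well defined and is an SMT for~$R$.
\end{proposition}

\begin{proof}
Let $e(x)$ be the cost of the edge added in the definition of $T(x)$, or zero if there is none. Then
\[
l(x)\ge e(x)+\sum_{y\in b(x)}l(y),
\]
because equality held when $l(x)$ was last assigned and the right-hand side has not grown since. Thus the positive integer $l(v,I)+|I|$ drops when we pass from $x=(v,I)$ to a member of~$b(x)$, and the recursion is well founded. It stops only at initial tuples. By induction, $T(x)$ is connected, contains $I\cup\{v\}$, and satisfies $\sigma(T(x))\le l(x)$. For the goal, Theorem~\ref{thm:main} now gives a connected sub-graph that contains~$R$ and costs at most~$w$, which is an SMT.
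\end{proof}

\end{document}
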